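# More In-Control Data Can Destroy the Consistency of LASSO-Based Diagnosis in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The LASSO-based EBIC (LEB) procedure isolates changed parameters by comparing $n_1$ in-control observations with $n_2$ out-of-control observations. We ask whether enlarging the in-control sample can make the diagnosis worse. We study the $d=p(p+3)/2$ means and covariances of a growing number $p$ of normal variables, using normal-theory weights and adaptive exponent one. The covariance matrix is well conditioned, and a bounded number of detectable faults change it little or not at all. Write $n=n_1n_2/(n_1+n_2)$. If $n_1=n_2$, LEB is consistent up to $d=o(n^2)$. If $n_1/n_2$ stays away from one, LEB blames at least a constant multiple of $p$ unchanged parameters throughout the range $n\log^2n\ll d\ll n^2$. For mean shifts of size at least $n^{-1/2}\log n$ in independent variables, with $p\le n^{1-\eta}$, we find the sharp boundary for every degree of imbalance. At a fixed unequal ratio it lies at $d\asymp n(\log n)^{3/2}$, with an explicit constant, whereas exhaustive minimization of the same criterion fails at $d\asymp n\log n$. Estimating the weights from a vanishing held-out fraction of the data restores consistency up to $d=o(n^2)$ for all ratios.

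**Keywords:** BIC; Consistency; Fault Isolation; Least-Squares Approximation; Phase Transition; Unbalanced Samples

## 1 Introduction

When a multivariate control chart signals, the engineer usually has a long in-control (IC) record and a much shorter out-of-control (OC) record. Zou, Jiang and Tsung (2011) treat the comparison of these records as a variable selection problem. Their LEB procedure approximates the two-sample loss by a quadratic form, computes the adaptive LASSO path (Zou 2006), and selects a point on it with an extended BIC (EBIC; Chen and Chen 2008). They establish consistency for a fixed number $d$ of parameters and leave open what happens when $d$ exceeds the sample sizes. From simulations with four and six variables, they conclude that a larger IC sample generally helps a little and that accuracy is governed mainly by the smaller sample.

This suggests a question that seems not to have been asked: *is it always safe to use all the IC data?* We show that it is not. For simultaneous diagnosis of normal means and covariances, under the conditions summarized in the abstract, LEB handles nearly $n^2$ parameters with equal sample sizes. With twice as many IC observations it handles only about $n$, up to logarithmic factors. The additional observations come from exactly the right distribution, and the fault may be an arbitrarily large mean shift.

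The mechanism is related to a known one. Altonji and Segal (1996) showed that minimum-distance estimators of covariance structures are biased when the weight matrix is correlated with the moments being fitted, and they proposed estimating the weights from separate data. Newey and Smith (2004) describe how such biases grow with the number of moments. Equal sample sizes are also known to protect two-sample tests against unequal covariances (Ito and Schull 1964). These results do not determine when variable selection succeeds.

On the selection side, the least-squares approximation of Wang and Leng (2007) was extended to diverging $d$, still below the sample size, by Leng and Li (2010). Wang, Li and Leng (2009) and Fan and Tang (2013) give sufficient conditions for consistent tuning in regression. Cai, Liu and Xia (2013) recover the support of a covariance difference in much higher dimensions by entrywise thresholding, which uses no inverse weight matrix. The limits found here therefore belong to the weighted diagnostic procedure and not to the diagnosis problem itself. To our knowledge, they include the first consistency result for LEB with $d\gg n$, and the first sharp dimension boundary for it.

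Section 2 describes the procedure and the source of the difficulty. Section 3 states the main results, and Section 4 draws their consequences for practice. Section 5 contains concluding remarks. Assumptions and proofs are given in the Appendices.

## 2 The LEB Procedure with Unbalanced Samples

### 2.1 Diagnosis of the mean vector and covariance matrix

For $i=1,2$, we observe $n_i$ vectors from $N_p(\mu_i,\Sigma_i)$, all independent. Let $\beta_i\in\mathbb R^d$ list $\mu_i$ and the upper triangle of $\Sigma_i$. The change is $\delta_n=\beta_2-\beta_1$, with support $s_T$. Coordinates outside $s_T$ are called *innocent*.

Let $\tilde\beta_i$ list the sample mean and the unbiased sample covariance $S_i$, and put $\tilde\delta=\tilde\beta_2-\tilde\beta_1$. The asymptotic covariance of $\sqrt{n_i}\,\tilde\beta_i$ is $\Omega(\Sigma_i)$, where $\Omega(\Sigma)$ is block diagonal with blocks $\Sigma$ and $(\sigma_{jl}\sigma_{km}+\sigma_{jm}\sigma_{kl})_{jk,lm}$. We use the normal-theory estimate $\widehat\Omega_i=\Omega(S_i)$, which is nonsingular whenever $n_i>p$. Define

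$$
g(\delta)=(\tilde\delta-\delta)^T\big(n_1^{-1}\widehat\Omega_1+n_2^{-1}\widehat\Omega_2\big)^{-1}(\tilde\delta-\delta),
$$

$$
J(\delta)=g(\delta)+\lambda\|\delta\|_0,\qquad \lambda=\log n+2\log d,\qquad n=\frac{n_1n_2}{n_1+n_2}.
$$

The adaptive LASSO path with exponent one, which is invariant to measurement units, is

$$
\widehat\delta_\theta=\arg\min_\delta\Big\{\tfrac12g(\delta)+\theta\sum_j|\delta_j|/|\tilde\delta_j|\Big\},\qquad\theta\ge0. \tag{1}
$$

The LEB diagnosis $\widehat s_L$ is the support of a minimizer of the EBIC $J$ along this path. The *exhaustive* diagnosis $\widehat s_E$ is the support of a minimizer of $J$ over $\mathbb R^d$. It results from tuning a separate nonnegative penalty for each coordinate, as in Theorem 1 of Zou et al. (2011).

### 2.2 The effect of imbalance

Put

$$
a_i=\frac n{n_i},\qquad \kappa=a_2-a_1=\frac{n_1-n_2}{n_1+n_2},\qquad b=|\kappa|\,p\sqrt{\frac2n}.
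$$

To see the role of $b$, suppose that $\Sigma_1=\Sigma_2=I$ and write $S_i=I+E_i$. The covariance part of the gradient of $g$ at the truth is proportional to the solution $U$ of

$$
a_1S_1US_1+a_2S_2US_2=E_2-E_1. \tag{2}
$$

With $\bar E=a_1E_1+a_2E_2$, the expansion of $U$ begins with

$$
U_1=E_2-E_1,\qquad U_2=-(\bar EU_1+U_1\bar E).
$$

The first term is the usual noise. The second has mean approximately $-2\kappa(p/n)I$, which displaces the score of every variance by $b$ standard errors.

The two samples contribute to this displacement with opposite signs. Enlarging the IC sample removes its contribution and leaves that of the OC sample uncancelled. Lemma 1 in Appendix B makes this precise and shows that the higher-order bias also carries the factor $\kappa$.

## 3 Consistency and Its Breakdown

All limits are taken as $n\to\infty$. The assumptions in Appendix A require $\log n\le p=o(n)$, well-conditioned covariances, a bounded number of detectable faults, and a small or zero change in the covariance matrix.

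**Theorem 1.** *Suppose that Assumptions 1–3 hold, and let $\widehat s$ be either $\widehat s_L$ or $\widehat s_E$.*

*(i) If $b^2=o(\log n)$, then $\Pr(\widehat s=s_T)\to1$. In particular, this holds whenever $n_1=n_2$.*

*(ii) If $b/\log n\to\infty$, then $\Pr(|\widehat s\setminus s_T|\ge cp)\to1$ for some constant $c>0$.*

Since $b^2\sim4\kappa^2d/n$, this answers the question of Section 1. Suppose that $n_1\ge2n_2$ and $n\log^2n\ll d\ll n^2$. The probability of a correct diagnosis then tends to zero. If all but $n_2$ of the IC observations are discarded, it tends to one.

For mean shifts in independent variables, the gap between (i) and (ii) can be closed.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that $\Sigma_1=\Sigma_2$ is diagonal, that $p\le n^{1-\eta}$ for a fixed $\eta\in(0,1)$, and that $\min_{j\in s_T}|\delta_{nj}|\ge n^{-1/2}\log n$. Define*

$$
R_L=\frac{b^4}{2\lambda\log^2p},\qquad R_E=\frac{b+\sqrt{2\log p}}{\sqrt\lambda}.
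$$

*(i) $\Pr(\widehat s_L=s_T)$ tends to one if $\limsup R_L<1$, and to zero if $\liminf R_L>1$.*

*(ii) $\Pr(\widehat s_E=s_T)$ tends to one if $\limsup R_E<1$, and to zero if $\liminf R_E>1$.*

Thus LEB tolerates a displacement of order $(\log n)^{3/4}$, while exhaustive search tolerates only order $(\log n)^{1/2}$. Between these orders, the computational shortcut is consistent and the search that it replaces is not.

The exponent $3/4$ has the following informal explanation. A variance with standardized noise $Z$ enters the path when $b|Z|$ reaches about $\theta$. Because $J$ is evaluated at the shrunken estimate, each active variance reduces $g$ by only about $2b^4/\theta^2$ on average. This spacing effect is similar to the one behind the covariance test of Lockhart et al. (2014). If $\theta$ falls below $2\log p$, far more than $p$ innocent covariances enter, and their penalties dominate. The contest is therefore decided at $\theta\approx2\log p$, where $2b^4/\theta^2=\lambda$ gives $R_L=1$.

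## 4 Consequences for Practice

### 4.1 The choice of the IC sample size

Call a value *critical* if the probability of a correct diagnosis tends to one below any fixed fraction of it, and to zero above any fixed multiple greater than one.

**Corollary 1.** *Assume the conditions of Theorem 2.*

*(i) Let $n_1/n_2\to\rho\in(1,\infty]$, and put $K_\rho=\rho(\rho+1)/(\rho-1)^2$, with $K_\infty=1$. The critical value of $d$ is*

$$
\frac{\sqrt6}{8}K_\rho\,n_2(\log n_2)^{3/2}\ \text{ for LEB},\qquad
\Big(1-\frac{\sqrt3}2\Big)K_\rho\,n_2\log n_2\ \text{ for exhaustive search}.
$$

*(ii) Let $p\sim n_2^\tau$ with $1/2<\tau<1$, and let $n_1\ge n_2$. For LEB, the critical value of $n_1-n_2$ is*

$$
\{2\tau^2(1+4\tau)\}^{1/4}\,n_2^{3/2-\tau}(\log n_2)^{3/4}.
$$

Both parts follow by substitution in Theorem 2. In (i), $n/\kappa^2\sim K_\rho n_2$, and near the boundary $\lambda\sim3\log n$ and $\log p\sim\frac12\log n$. In (ii), $b$ increases with $n_1$ and $\lambda\sim(1+4\tau)\log n_2$, while $b\sim(n_1-n_2)p/n_2^{3/2}$ near the boundary.

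The factor $K_\rho$ is strictly decreasing. Zou et al. (2011) simulate two designs, one with $n_1=2n_2$ and one with a much larger $n_1$. Since $K_2=6$, passing from the first design to an unlimited IC record divides the critical dimension by six. Part (ii) shows that even $o(n_2)$ additional IC observations can take the limiting success probability from one to zero.

### 4.2 A remedy

The independent weighting of Altonji and Segal (1996) removes the difficulty. Set aside $n_0=\lceil\sqrt{np}\,\rceil$ observations from each sample and use them only to compute $\widehat\Omega_i$. Compute $\tilde\beta_i$ from the remaining observations, and leave the rest of the procedure unchanged.

**Theorem 3.** *Under Assumptions 1 and 2, the modified LEB and exhaustive procedures both select $s_T$ with probability tending to one, whatever the ratio $n_1/n_2$.*

This result does not need Assumption 3, so it also covers covariance faults of fixed size. The fraction of data set aside tends to zero.

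## 5 Concluding Remarks

The effective sample size $n$ determines the noise level of two-sample diagnosis. When the weights are estimated from the same data, a second quantity, $\kappa^2d/n$, determines whether the diagnosis can be trusted. This quantity increases as IC observations are added beyond $n_2$.

Several questions remain. For correlated variables we locate the boundary in $d$ only within a factor of $\log n$. Theorems 1 and 2 do not cover large covariance faults, other adaptive exponents, nonnormal data, or weights built from empirical fourth moments. Finally, the sharp constants describe limits on a logarithmic scale, and we have not assessed their accuracy in small samples.

## Appendices

Throughout, $c$ and $C$ are positive constants that may change from line to line, and "w.h.p." means with probability tending to one. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. A variable $F$ has *proxy* $\sigma^2$ if $\mathbb Ee^{t(F-\mathbb EF)}\le e^{\sigma^2t^2/2}$ for all $t$. A vector has proxy $\sigma^2$ if its inner product with every unit vector does. Put

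$$
y=\sqrt n\,\tilde\delta,\quad \zeta=\sqrt n\,\delta_n,\quad \xi=y-\zeta,\quad Q=(a_1\widehat\Omega_1+a_2\widehat\Omega_2)^{-1},\quad u=Q\xi .
$$

We regard $g$ and $J$ as functions of $x=\sqrt n\,\delta$ and write $x=\zeta+v$. Then

$$
g(x)=g(\zeta)-2v^Tu+v^TQv. \tag{A.1}
$$

The point $x$ solves (1) if and only if, for every $j$,

$$
|y_j|\,|(u-Qv)_j|\le\theta,\quad\text{with}\quad (u-Qv)_j=\theta\,\mathrm{sgn}(x_j)/|y_j|\ \text{ when }x_j\ne0. \tag{A.2}
$$

Let $k=k(v)$ be the number of nonzero innocent coordinates of $v$, and let $\mathcal V$ be the set of the $p$ variance coordinates.

### Appendix A: Assumptions

**Assumption 1.** $\log n\le p=o(n)$, and the eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[c,C]$.

**Assumption 2.** $1\le|s_T|\le C$, and $\sqrt{n/\log n}\,\min_{j\in s_T}|\delta_{nj}|\to\infty$.

**Assumption 3.** $p\|\Sigma_2-\Sigma_1\|_F^2=o(\log n)$.

The lower bound on fault size is that of Zou et al. (2011). Assumption 3 places no restriction on mean shifts, and it admits detectable covariance faults for every $p=o(n)$. For large $n$ we have $2.5\log d\le\lambda\le5\log n$.

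### Appendix B: The score vector

Identify $v\in\mathbb R^d$ with a pair $(v^\mu,A)$, where $A$ is a symmetric matrix. Define

$$
\langle(z,A),(z',A')\rangle=z^Tz'+\tfrac12\mathrm{tr}(AA'),\qquad
\mathcal Tv=(\Sigma_1^{-1/2}v^\mu,\ \Sigma_1^{-1/2}A\Sigma_1^{-1/2}),
$$

and let $|\cdot|_*$ be the norm of this inner product. Put $\tilde S_i=\Sigma_1^{-1/2}S_i\Sigma_1^{-1/2}$ and

$$
\mathcal M(z,A)=\sum_ia_i(\tilde S_iz,\ \tilde S_iA\tilde S_i).
$$

The covariance block of $\Omega(S)$ assigns variance $2\,\mathrm{tr}(BSBS)$ to the functional $A\mapsto\mathrm{tr}(BA)$. Inverting this form gives

$$
v^TQv=\langle\mathcal Tv,\mathcal M^{-1}\mathcal Tv\rangle,\qquad v^Tu=\langle\mathcal Tv,w\rangle,\qquad w=\mathcal M^{-1}\mathcal T\xi .
$$

Suppose first that $\Sigma_1=\Sigma_2$. Then $\tilde S_i=I+E_i$, where $\nu_i(I+E_i)$ is standard Wishart with $\nu_i=n_i-1$ degrees of freedom. Moreover,

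$$
\mathcal T\xi=(z,\sqrt n\,U_1),\qquad w=\big((I+\bar E)^{-1}z,\ \sqrt n\,U\big),
$$

where $z\sim N_p(0,I)$ is independent of $(E_1,E_2)$, and $U$ solves (2) with $\tilde S_i$ in place of $S_i$.

The singular values of a $\nu\times p$ standard normal matrix lie within $\sqrt p+t$ of $\sqrt\nu$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Taking $t=4\sqrt p$ shows that, for large $n$, the event

$$
G=\{\|E_1\|\le\epsilon,\ \|E_2\|\le\epsilon\},\qquad\epsilon=11\sqrt{p/n},
$$

satisfies $\Pr(G^c)\le4e^{-8p}\le4n^{-8}$.

**Lemma 1.** *Under Assumption 1, with $\Sigma_1=\Sigma_2$, the following hold conditionally on $G$.*

*(i) $\mathbb E E_i=O(n^{-4})I$ and $\mathbb E\sqrt n\,U=-\sqrt2\,b_*I$, where $|b_*|=(1+o(1))b+o(1)$.*

*(ii) In the norm $|\cdot|_*$, the matrices $\sqrt n\,U$ and $\sqrt n\,U_1$ have proxy $1+O(\epsilon)$, and $\sqrt n(U-U_1)$ has proxy $O(\epsilon^2)$.*

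*Proof.* Equation (2) reads $U+\mathcal KU=U_1$, where $\mathcal KA=\bar EA+A\bar E+\sum_ia_iE_iAE_i$. On $G$, the Neumann series gives $U=\sum_{l\ge1}U_l$. Here $U_l$ is a sum of at most $C^l$ words of length $l$ in $E_1,E_2$. Each coefficient is, up to sign, a product of at most $l$ factors $a_i$.

(i) By orthogonal invariance the means are multiples of $I$, so it suffices to compute traces. Interchanging the samples changes the signs of $U$ and $\kappa$, so assume $n_1\ge n_2$. Unconditionally, $\mathbb EE_i=0$ and $\mathbb EE_i^2=(p+1)I/\nu_i$. Therefore

$$
\frac1p\mathbb E\,\mathrm{tr}\,U_2=-2(p+1)\Big(\frac{a_2}{\nu_2}-\frac{a_1}{\nu_1}\Big)
=-2(p+1)\kappa\,\frac{n_1+n_2-1}{\nu_1\nu_2}=-(2+o(1))\frac{\kappa p}n .
$$

By the Cauchy–Schwarz inequality, restricting $\mathrm{tr}\,E_i/p$ or $\mathrm{tr}\,U_2/p$ to $G$ changes its expectation by $O(n^{-4})$.

It remains to treat $p^{-1}\sum_{l\ge3}\mathrm{tr}\,U_l$. Replacing both $a_i$ by $1/2$ changes this quantity by $O(\kappa\epsilon^3)$ on $G$. Call the resulting function $h(E_1,E_2)$. It is antisymmetric in its two arguments.

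Write $I+E_1$ as an average of $\nu_1$ independent outer products, and let $I+E_1'$ be the average of the first $\nu_2$ of them. Put $H=E_1'-E_1$, and let $G'$ be the event $G$ with $E_1'$ in place of $E_1$. Exchangeability gives

$$
\mathbb E[h(E_1',E_2);G']=0,\qquad \mathbb E(H\mid E_1,E_2)=0,
$$

$$
\mathbb E\|H\|_F^2=p(p+1)(\nu_2^{-1}-\nu_1^{-1})\le C\kappa p^2/n .
$$

On the convex set defining $G$, the derivatives of $h$ in its first argument satisfy

$$
|\partial h[H]|\le C\epsilon^2\|H\|_F/\sqrt p,\qquad |\partial^2h[H,H]|\le C\epsilon\|H\|_F^2/p .
$$

Expand $h(E_1',E_2)$ about $E_1$ on $G\cap G'$. The linear term has expectation zero on $G$. Passing between $G$, $G'$ and $G\cap G'$ costs $O(n^{-4})$, again by Cauchy–Schwarz. Hence

$$
\mathbb E[h(E_1,E_2);G]=O(\kappa\epsilon^3+n^{-4}).
$$

Since $\epsilon^3=o(p/n)$, this proves (i).

(ii) We use the Bakry–Émery concentration inequality. If a density on a convex set is proportional to $e^{-\Phi}$ with $\Phi''\succeq\sigma^{-2}I$, then every 1-Lipschitz function has proxy $\sigma^2$ (see Bobkov and Ledoux 2000).

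Given $G$, the $E_i$ are independent, with densities proportional to

$$
\det(I+E)^{(\nu_i-p-1)/2}e^{-\nu_i\mathrm{tr}E/2}\quad\text{on }\{\|E\|\le\epsilon\}.
$$

The second derivative of the negative log density in direction $H_i$ is at least

$$
(\nu_i-p-1)(1+\epsilon)^{-2}|H_i|_*^2=(1-O(\epsilon))\,n_i|H_i|_*^2 .
$$

Use the metric $(n_1|H_1|_*^2+n_2|H_2|_*^2)^{1/2}$, which dominates $\sqrt n(|H_1|_*+|H_2|_*)$. In this metric $\sqrt n\,U_1$ is 1-Lipschitz, and termwise differentiation shows that $\sqrt n(U-U_1)$ is $C\epsilon$-Lipschitz. This proves (ii). $\square$

**Lemma 2.** *Under Assumptions 1–3, w.h.p.*

$$
cI\preceq Q\preceq CI,\qquad\|\xi\|_\infty\le C\sqrt\lambda, \tag{A.3}
$$

*and $u=\bar u+u'$, where for all $v=(v^\mu,A)$,*

$$
v^T\bar u=-\frac{b_*}{\sqrt2}\mathrm{tr}(\Sigma_1^{-1}A),\qquad (v^Tu')^2\le0.85\,\lambda\max\{k(v),1\}\,v^TQv. \tag{A.4}
$$

*Proof.* First let $\Sigma_1=\Sigma_2$, and condition on $G$. Then $\mathcal M$ is within $O(\epsilon)$ of the identity. Lemma 1 and a union bound give (A.3).

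The vector $w'=w-\mathbb Ew$ has proxy $\sigma^2=1+o(1)$, as is seen by integrating over $z$ first. Let $P$ be an orthogonal projection of rank $l$. Integrating the moment generating function of $w'$ against a normal vector gives

$$
\mathbb E\exp(t|Pw'|_*^2/2)\le(1-t\sigma^2)^{-l/2},\qquad 0<t<\sigma^{-2}.
$$

Take $t=0.99$. Let $P$ project onto the image under $\mathcal T$ of the vectors supported on $s_T$ and $k\ge1$ given innocent coordinates. Since $\lambda\ge2.5\log d$,

$$
\Pr(|Pw'|_*^2>0.84\lambda k)\le C^kd^{-1.03k}.
$$

There are at most $d^k$ choices of coordinates, and $\sum_{k\ge1}(Cd^{-0.03})^k\to0$. Thus (A.4) holds with the constant $0.84+o(1)$.

In general, put $R=(\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2})^{1/2}$ and $\varrho=\|R-I\|_F$. Assumptions 1 and 3 give $\varrho\to0$ and $\varrho\sqrt p=o(\sqrt\lambda)$. Couple with the preceding case by multiplying the whitened, centered OC observations by $R$, and mark the quantities of that case by a superscript $0$.

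The matrix $\tilde S_2$ becomes $R(I+E_2)R$, a change of $O(\varrho)$ in Frobenius norm. The matrix part of $\mathcal T\xi$ becomes $\sqrt n(RE_2R-E_1)$, and its vector part changes by $O(\varrho\sqrt p)$ w.h.p. The vector and matrix parts of $w^0$ have Euclidean and operator norms $O(\sqrt p)$ w.h.p. Consequently,

$$
|\mathcal T(\xi-\xi^0)|_*+|(\mathcal M-\mathcal M^0)w^0|_*\le C\varrho\sqrt p .
$$

Since $\mathcal M$ is within $o(1)$ of the identity, $|w-w^0|_*=o(\sqrt\lambda)$. Both assertions follow. $\square$

We record three consequences of (A.4):

$$
\|\bar u\|\le C|b_*|\sqrt p,\qquad\|u\|_\infty\le C(|b_*|+\sqrt\lambda),\qquad\min_{j\in\mathcal V}|u_j|\ge c|b_*|-C\sqrt\lambda. \tag{A.5}
$$

Also, (A.1) and (A.3) give, for every $x$,

$$
g(x)\ge g(\zeta)-C(k+1)\|u\|_\infty^2. \tag{A.6}
$$

### Appendix C: Proofs of Theorems 1 and 3

**Lemma 3.** *Suppose that Assumption 2 and (A.3) hold, and that $n$ is large.*

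*(i) Suppose that $(v^Tu)^2\le c_0\lambda\max\{k(v),1\}\,v^TQv$ for all $v$, with a constant $c_0<1$. Then every $x$ whose support differs from $s_T$ satisfies $J(x)\ge J(\zeta)+(1-c_0)\lambda$.*

*(ii) Suppose that $\|u\|_\infty\le M$, where $M\ge\sqrt\lambda$ and $\omega=\min_{j\in s_T}|\zeta_j|/M\to\infty$. Then the path contains a point with support $s_T$ and $J(x)\le J(\zeta)+o(\lambda)$.*

*Proof.* (i) If the support strictly contains $s_T$, minimizing over the size of $v^TQv$ in (A.1) gives $J(x)-J(\zeta)\ge(1-c_0)\lambda k$. If it misses a member of $s_T$, use $2v^Tu\le c_0v^TQv+\lambda\max(k,1)$ to obtain

$$
J(x)-J(\zeta)\ge(1-c_0)v^TQv-\lambda(1+|s_T|).
$$

In this case $v^TQv\ge c\min_{s_T}\zeta_j^2\gg\lambda$.

(ii) Write $s=s_T$ and take $\theta=M\sqrt{\omega\lambda}$. Put $q_j=\theta/y_j$ for $j\in s$, so that $\|q\|^2=O(\lambda/\omega)$. Let $v_s=Q_{ss}^{-1}(u_s-q)$, and let $v$ vanish elsewhere. Then $\|v\|=O(M)$, so $x_j$ and $y_j$ both have the sign of $\zeta_j$ on $s$. Off $s$,

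$$
|y_j|\,|(u-Qv)_j|=O(M\sqrt\lambda)<\theta .
$$

Hence (A.2) holds. By (A.1), $g(x)-g(\zeta)\le q^TQ_{ss}^{-1}q=o(\lambda)$. $\square$

**Proof of Theorem 1.** Work on the event of Lemma 2.

(i) Here $\|\bar u\|_\infty=o(\sqrt\lambda)$. Lemma 3 applies with $c_0=0.9$ and $M=C\sqrt\lambda$, and shows that both procedures select $s_T$.

(ii) By (A.5), $\|u\|_\infty\le Cb$, and $|u_j|\ge c_1b$ on $\mathcal V$ for a constant $c_1>0$. Put $t=\sqrt{\lambda/b}$, which tends to zero. For innocent variances, the ratios of $y_j$ to the true variance have a common distribution that converges to $N(0,2)$. By Markov's inequality, w.h.p. at least $p/2$ of these coordinates satisfy $|y_j|\ge t$.

Take $\theta=c_1bt/2$, so that $\lambda\ll\theta\ll b$. Consider the trial point with $v_j=c_2b\,\mathrm{sgn}(u_j)$ on these coordinates and $v_j=0$ elsewhere. For a small constant $c_2$, its objective value in (1) is at most $\frac12g(\zeta)-cpb^2+2\theta|s_T|$. The path point $x$ at $\theta$ therefore satisfies

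$$
g(x)\le g(\zeta)-cpb^2. \tag{A.7}
$$

Now let $v=x-\zeta$, and let $S$ be the union of $s_T$ and the support of $x$. By (A.1) and (A.7), $\|v\|\le C\|u_S\|$. Square the equality in (A.2) and sum over the active innocent coordinates. With (A.3)–(A.5), this gives

$$
k\theta^2/\lambda\le C\|u_S\|^2\le C\{pb^2+\lambda(k+1)\}.
$$

As $\theta/\lambda\to\infty$, it follows that $\lambda k=o(pb^2)$. Thus the minimum of $J$ is at most $g(\zeta)-cpb^2$, both on the path and over $\mathbb R^d$. By (A.6), any minimizer has at least $cp$ nonzero innocent coordinates. $\square$

**Proof of Theorem 3.** Since $p/n_0\to0$, the held-out sample covariances lie between $(1\pm o(1))\Sigma_i$ w.h.p. Hence $Q^{-1}$ lies between $(1\pm o(1))\sum_ia_i\Omega(\Sigma_i)$. Condition on such a $Q$, which is independent of $\xi$.

Whiten each remaining sample by its own $\Sigma_i$, and condition on the corresponding event $G$. Since $n_0/n_i\to0$, the density calculation in Lemma 1 shows that $f^T\xi$ has proxy $(1+o(1))\sum_ia_if^T\Omega(\Sigma_i)f$ for every $f$. Also $\|\mathbb E\xi\|=O(n^{-3})$.

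Thus $Q^{1/2}\xi$ has proxy $1+o(1)$ and negligible mean. Applying the union bounds of Lemma 2 to this vector gives (A.3) and the hypothesis of Lemma 3(i) with $c_0=0.9$. In particular $\|u\|_\infty\le C\sqrt\lambda$, and Lemma 3 completes the proof. $\square$

### Appendix D: Proof of Theorem 2

By Theorem 1 and passage to subsequences, we may assume $c\sqrt{\log n}\le b\le C\log n$. Then $p\ge\sqrt n$ for large $n$, so $L=\log p\asymp\lambda$. Since $|b_*|\sim b$, we now write $b$ for $|b_*|$.

Rescale the variables so that $\Sigma_1=\Sigma_2=I$, and divide the variance coordinates by $\sqrt2$. Neither diagnosis changes, and $\|Q-I\|\le Cn^{-\eta/2}$ on $G$. Put $\alpha=n^{-\eta/8}$.

*Step 1: the noise.* The following statements hold w.h.p.

(a) $|u_j-\xi_j+b_*1_{\{j\in\mathcal V\}}|\le\alpha$ for all $j$.

(b) $u_j^2\le0.9\lambda$ for $j\notin\mathcal V$, and $\sum_{j\in s_T}u_j^2\le\sqrt\lambda$.

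(c) For $j\in\mathcal V$, $|y_j|=|Z_j|+O(\alpha)$ and $|u_j|=|b+Z_j|+O(\alpha)$ uniformly, where the $Z_j$ are independent $N(0,1)$ variables. Both $\max Z_j$ and $\max|Z_j|$ equal $(1+o(1))\sqrt{2L}$.

(d) For fixed $\gamma\in(0,1)$, at least $p^{1+c}$ off-diagonal coordinates have $|\xi_j|\ge\sqrt{2\gamma L}+1$. For fixed $\gamma>1$, at most $p^{1-c}$ coordinates outside $\mathcal V$ have $|\xi_j|\ge\sqrt{2\gamma L}-1$. Here $c$ depends on $\gamma$.

Statement (a) follows from Lemma 1 and a union bound. In the mean block, $u_j-\xi_j$ is conditionally normal with variance $O(\epsilon^2)$. Statement (b) follows from (A.4) and (a), since $s_T$ is a bounded set of mean coordinates.

For (c), the variance coordinates are independent differences of scaled chi-square variables. Let $W=(\chi^2_\nu-\nu)/\sqrt{2\nu}$. Cramér's theorem says that either tail of $W$ at $t\in[0,\nu^{1/6}]$ is the normal tail multiplied by $1+O((1+t^3)/\sqrt\nu)$ (Petrov 1975, Chapter VIII). So $W$ differs from its normal quantile transform by $O(n^{-1/3})$ when $|W|\le C\sqrt L$. Apply this to all $2p$ chi-square variables, choose the sign of the $Z_j$ opposite to that of $b_*$, and use (a).

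For (d), write each Wishart matrix as a Gram matrix of normal columns, and condition on column $l$ in both samples. The $p-1$ off-diagonal entries of $\xi$ in row $l$ are then independent centered normals with a common variance, which is $1+O(\epsilon)$ on $G$. After division by their standard deviation, the number exceeding $\sqrt{2\gamma L}+O(1)$ in absolute value is binomial with mean $p^{1-\gamma+o(1)}$. Chernoff's bound and a union over rows give the first claim. Markov's inequality gives the second, including the mean coordinates.

*Step 2: exhaustive search.* By (c), $\max_{\mathcal V}|u_j|=b+(1+o(1))\sqrt{2L}$. If $\limsup R_E<1$, then (b) and Cauchy–Schwarz verify the hypothesis of Lemma 3(i).

If $\liminf R_E>1$, some variance coordinate has $u_j^2/Q_{jj}>\lambda$. Since $Q$ is block diagonal and $s_T$ lies in the mean block, adding this coordinate to $s_T$ lowers the minimum of $g$ by exactly $u_j^2/Q_{jj}$. This proves part (ii).

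*Step 3: reduction of the path to single coordinates.* Call a path point *admissible* if $g(x)\le g(\zeta)+L^3$. For such a point, (A.1) and $\|u\|_\infty\le CL$ give $\|v\|^2\le CL^3(k+1)$.

Put $e=(Q-I)v$, and call $j$ *regular* if $|e_j|\le\alpha$. Since $\|e\|^2\le Cn^{-\eta}L^3(k+1)$, at most $\alpha(k+1)$ coordinates are irregular. Uniformly over admissible points,

$$
g(\zeta)-g(x)=\sum_j\Gamma_j+o(k+1),\qquad\Gamma_j=u_j^2-(u_j-v_j)^2\le u_j^2. \tag{A.8}
$$

By (A.2), an innocent $v_j$ is obtained by soft-thresholding $u_j-e_j$ at level $\theta/|y_j|$. In particular, $\Gamma_j\ge-e_j^2$ for innocent $j$.

Define $t\ge0$ and $X_j=f(Z_j)\ge0$ by

$$
t(b+t)=\theta,\qquad X_j(b+X_j)=\phi_j:=|Z_j|\,|b+Z_j|.
$$

A regular $j\in\mathcal V$ has $|y_j|\,|u_j-e_j|=\phi_j+O(\alpha L)$. It is therefore active if $X_j>t+\sqrt\alpha$, and inactive if $X_j\le t-\sqrt\alpha$. For $\theta\ge1$, the map $\phi\mapsto(1-\theta^2/\phi^2)_+$ is 2-Lipschitz, so such coordinates satisfy

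$$
\Gamma_j=(b+Z_j)^2(1-\theta^2/\phi_j^2)_++O(\alpha L^3). \tag{A.9}
$$

For a constant $\gamma>0$ to be chosen, define $B$ and $t_1>0$ by

$$
B=\gamma(2\lambda L^2)^{1/4},\qquad t_1(B+t_1)=2\gamma L .
$$

Then $B\asymp L^{3/4}$, $t_1\asymp L^{1/4}$, and

$$
2B^2/t_1^2\sim\gamma^2\lambda. \tag{A.10}
$$

*Step 4: a uniform bound on overshoots.* Let $N(t)=\#\{j\in\mathcal V:X_j>t\}$. We claim that w.h.p.

$$
\sum_{j\in\mathcal V}(X_j-t)_+\le(1+o(1))N(t)/t_1\qquad\text{for all }t\ge t_1. \tag{A.11}
$$

The function $f$ is 1-Lipschitz. Indeed, it equals $z$ for $z\ge0$ and $|z|-b$ for $z\le-b$, and in between $|f'|=|b+2z|/(b+2f)\le1$. In particular $f(z)\le|z|$.

For $r\ge0$, moving $z$ toward zero by $r$ maps $\{f>t+r\}$ injectively into $\{f>t\}$ and multiplies the normal density by at least $e^{tr}$. Thus $\Psi(t)=-\log\Pr(X_j>t)$ satisfies $\Psi(t+r)-\Psi(t)\ge tr$.

The variables $\Psi(X_j)$ are independent standard exponentials. Write them in decreasing order as $\mathcal E_{(i)}$, with $\mathcal E_{(p+1)}=0$. If $N(t)=l\ge1$, then

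$$
t\sum_j(X_j-t)_+\le\sum_{i\le l}(\mathcal E_{(i)}-\mathcal E_{(l+1)})=\sum_{i\le l}i\,(\mathcal E_{(i)}-\mathcal E_{(i+1)})=:Y_l .
$$

The last summands are independent standard exponentials (Rényi 1953). For $t\le\sqrt L$, we have $l\ge N(\sqrt L)$, which tends to infinity in probability. The strong law then gives $Y_l/l=1+o_p(1)$ uniformly. For $t>\sqrt L$, use $\sup_lY_l/l=O_p(1)$ and $t_1=o(\sqrt L)$. This proves (A.11).

*Step 5: consistency below the boundary.* If $\limsup R_L<1$, choose $\gamma<1$ so that $b\le B$ eventually. Consider an admissible path point.

If $\theta<2\gamma L$, all regular coordinates counted in the first part of (d) are active. Hence $k\ge p^{1+c}/2$, and $\sum_{\mathcal V}\Gamma_j\le CpL^2=o(k)$.

If $\theta\ge2\gamma L$, then $t\ge t_1$. Since $X_j\le|Z_j|$, we have $|b+Z_j|\le b+X_j$. The main term of (A.9) is therefore at most $\psi(X_j)$, where

$$
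\psi(X)=\{(b+X)^2-\theta^2/X^2\}_+ .
$$

This function vanishes for $X\le t$. For $t<X\le2\sqrt L$,

$$
\psi'(X)\le2(b+X)+2(b+t)^2/t\le(2+o(1))B^2/t_1 .
$$

Apply (A.11) at $t+\sqrt\alpha$. We have $N(t+\sqrt\alpha)\le k_{\mathcal V}+\alpha(k+1)$, where $k_{\mathcal V}$ is the number of active variances. Inactive variances contribute nothing, and irregular ones contribute at most $C\alpha L^2(k+1)$. By (A.10),

$$
\sum_{j\in\mathcal V}\Gamma_j\le(\gamma^2+o(1))\lambda k_{\mathcal V}+o(k+1).
$$

In both ranges of $\theta$, statement (b) bounds the contribution of each other active innocent coordinate by $0.9\lambda$. The members of $s_T$ contribute at most $\sqrt\lambda$ in total, and each missed member contributes

$$
\Gamma_j=u_j^2-(u_j+\zeta_j)^2\le-cL^2 .
$$

By (A.8), every admissible path point with the wrong support satisfies $J(x)\ge J(\zeta)+c\lambda$. The same bound is immediate for inadmissible points. Lemma 3(ii), with $M=CB$, supplies a path point with support $s_T$ and smaller $J$. Hence $\widehat s_L=s_T$ w.h.p.

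*Step 6: failure above the boundary.* If $\liminf R_L>1$, choose $\gamma>1$ so that $b\ge B$ eventually. Take $\theta=t_1(b+t_1)$, which lies in $[2\gamma L,CL^{5/4}]$. Comparison with $\zeta$ in (1) gives $g(x)\le g(\zeta)+4\theta|s_T|$, so the path point is admissible.

Put $N=N(t_1)$. Since $\Pr(X_j>t_1)\ge\Pr(Z_j>t_1)=p^{-o(1)}$, we have $N=p^{1-o(1)}$ w.h.p. On each half of $[-2t_1,2t_1]$, the function $f$ increases in $|z|$ with slope $1-o(1)$, because $t_1=o(b)$. Also, $\Pr(|Z_j|>2t_1)=o\{\Pr(Z_j>t_1)\}$. The normal tail formula therefore gives two facts:

- $\Pr(X_j>t_1-\sqrt\alpha)\sim\Pr(X_j>t_1)$.
- Given $X_j>t_1$, the variable $t_1(X_j-t_1)$ converges in law to a standard exponential.

The first fact, the second part of (d), and the bound on irregular coordinates give $k\le(1+o_p(1))N$. The second fact, with truncation and the law of large numbers, gives

$$
\sum_{j:X_j>t_1}(1-t_1^2/X_j^2)\ge(2-o_p(1))N/t_1^2 .
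$$

For these $j$ we have $\theta/\phi_j\le t_1/X_j$ and $|b+Z_j|\sim b$ uniformly. Omitting the irregular coordinates costs $o(N)$. By (A.9) and (A.10), the regular ones contribute at least $(\gamma^2-o_p(1))\lambda N$ to (A.8).

All remaining innocent coordinates contribute at least $-\|e\|^2=-o(N)$. For $j\in s_T$, (A.2) gives $\Gamma_j\ge-(|e_j|+\theta/|y_j|)^2=-o(N)$. Consequently,

$$
J(x)\le J(\zeta)-(\gamma^2-1-o_p(1))\lambda N .
$$

By (A.6), every point with support $s_T$ has $J\ge J(\zeta)-CL^2$. Hence $\widehat s_L\ne s_T$ w.h.p. $\square$
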